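# Recognition by Inner Products: the Price of an Append-Only Library

Claude

*Autonomous unpublished manuscript*

## Abstract

A library learner can recognize a returning regime by storing one key per prototype and taking the largest inner product with the observed counts. We ask how inaccurate the prototypes may be before *every* choice of keys fails.

For any $K$ prototypes there are keys whose winner is within a factor $1+8\ln K$ of the nearest prototype in total variation, for every input law. The bound holds in every finite-dimensional norm, and in total variation no keys can guarantee a factor below $\lfloor\log_2K\rfloor$. If each key must be fixed when its prototype is appended, the optimal factor lies between $(2K-5)/3$ and $2K-1$. Forbidding edits therefore raises it from $\Theta(\log K)$ to $\Theta(K)$. Both results come from a duality between keys and electrical currents.

The append-only upper bound is an existence result, and the tight examples have small separation. At constant separation we prove that the tolerable error still vanishes, and we place it between orders $1/\log K$ and $1/\sqrt{\log K}$.

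## 1. Introduction

Lou [1] studies streams in which $K$ categorical regimes on $D$ symbols recur, at pairwise total variation at least $\Delta$. The learner never edits a committed library entry, and its recognition step is an argmax of $K$ inner products [1, Proposition 3]. Prototype errors $\varepsilon_{\rm lib}<\Delta/2$ are stated to be tolerable [1, Lemma 3].

Are these three properties compatible? With log-likelihood keys they are not. Take prototypes $(1-p,p)$ and $(\frac12,\frac12)$, and true law $(1-\varepsilon,\varepsilon)$. For any fixed small $\varepsilon>0$, the likelihood prefers the second prototype once $p$ is small enough.

That failure might be blamed on the logarithm. Any two prototypes can be told apart robustly by a linear test, and such pairwise tests tolerate $\varepsilon_{\rm lib}<\Delta/4$ for every $K$ [2, 3]. An argmax, however, needs all $\binom K2$ tests to be differences of only $K$ vectors. We determine the cost of this constraint, and the further cost of choosing the vectors irrevocably.

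**What we claim.** We determine the optimal approximation factor, up to constants, for both kinds of keys.

| Recognizer | Lower bound | Upper bound |
|---|---|---|
| Any selector with dimension-free sample size [2–4] | $3$ | $3$ |
| Argmax, rewritable keys (Theorem 1) | $\lfloor\log_2K\rfloor$ | $1+8\ln K$ |
| Argmax, append-only keys (Theorem 2) | $(2K-5)/3$ | $2K-1$ |

Our upper bounds need no separation or interior support, and they give dimension-free sample sizes. Our lower bounds hold even when every probability is within a factor two of uniform.

**What we do NOT claim.** We do not dispute the amortized advantage of keeping a library, since a learner may use pairwise tests. Our lower bounds concern worst-case error in a total-variation ball, which is the hypothesis of [1, Lemma 3]. Typical sampling error may be more benign.

## 2. Setup

On vectors with coordinate sum zero, total variation is the norm $\|x\|=\frac12\|x\|_1$. Its dual norm is $\|w\|_*=\max_yw(y)-\min_yw(y)$.

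**Definition 1 (Argmax recognizer).** A library is a list of distinct laws $q_1,\dots,q_K$, with $K\ge2$. Keys $w_j\in\mathbb R^D$ define scores $s_j(\theta)=\langle w_j,\theta\rangle$. The recognizer maximizes $s_j(\hat\theta_n)$, where $\hat\theta_n$ is the empirical law of $n$ samples. The keys have *factor* $\alpha$ if, for every law $\theta$, every maximizer $j$ of $s_j(\theta)$ satisfies
$$\|\theta-q_j\|\le\alpha\min_i\|\theta-q_i\|.$$

Every affine function on the simplex is such a score. The class therefore includes smoothed or clipped likelihoods, Euclidean nearest prototypes, and cosine matching of histograms. In a general normed space, scores are affine functions and $w_j$ denotes the linear part.

**Definition 2 (Key classes).** *Rewritable* keys may depend on the whole library. An *append-only rule* is a deterministic map that assigns $w_k$ from $(q_1,\dots,q_k)$. Let $\alpha_{\rm rw}(K)$ and $\alpha_{\rm app}(K)$ be the infima of the factors that these classes can guarantee, in every dimension, for libraries of at most $K$ entries.

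**Definition 3 (Margin and defeat).** Scores have *margin constant* $\Lambda$ if, for all $i\ne j$, the gap $s_i(q_i)-s_j(q_i)$ is positive and
$$s_i(q_i)-s_j(q_i)\ge\|q_i-q_j\|\,\|w_i-w_j\|_*/\Lambda.\tag{1}$$
They are *defeated at radius* $\rho$ if $s_j(\theta)\ge s_i(\theta)$ for some $i\ne j$ and some law $\theta$ with $\|\theta-q_i\|\le\rho$.

Margin constant $\Lambda$ implies factor $1+\Lambda$. Indeed, if $s_j(\theta)\ge s_i(\theta)$, the gap is at most $\|w_i-w_j\|_*\|\theta-q_i\|$. Then (1) gives $\|q_i-q_j\|\le\Lambda\|\theta-q_i\|$, and the triangle inequality applies.

## 3. The localization primitive

A *circulation* is a finite set of directed edges with positive weights $\lambda_e$, such that inflow equals outflow at each vertex. For $e=(i,j)$ write
$$\nabla g(e)=g_i-g_j,\qquad\beta_e=\mathbf 1_i-\mathbf 1_j,\qquad(Lg)_i=\sum_j\lambda_{ij}(g_i-g_j).$$
Balance gives
$$L\mathbf 1=L^\top\mathbf 1=0,\qquad g^\top Lg=\tfrac12\sum_e\lambda_e\nabla g(e)^2.\tag{2}$$
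If the circulation is connected, $Lg=\beta_f$ has a solution that is unique up to constants. Set $T(e,f)=\nabla g(e)$. For symmetric weights, this is the voltage across $e$ when a unit current is driven between the ends of $f$.

Given positive numbers $\Lambda_e$, call the circulation *$\Lambda$-localized* if, for all $a,b\ge0$,
$$\sum_{e,f}\lambda_e\lambda_fa_eb_f|T(e,f)|\le\Big(\sum_e\lambda_e\Lambda_ea_e^2\Big)^{1/2}\Big(\sum_e\lambda_e\Lambda_eb_e^2\Big)^{1/2}.\tag{3}$$

**Lemma 1 (Localization gives keys).** Let $G$ be a connected directed graph, possibly infinite, that is closed under edge reversal. Attach to each vertex a point $q_v$ of a finite-dimensional normed space. If every connected circulation in $G$ is $\Lambda$-localized, there are affine scores such that every edge $e=(i,j)$ satisfies
$$s_i(q_i)-s_j(q_i)\ge\frac{\|q_i-q_j\|^2+\|w_i-w_j\|_*^2}{2\Lambda_e}.\tag{4}$$

The hypothesis mentions neither the points nor the norm, which is why our bounds are dimension-free. We verify it for two families of graphs.

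**Lemma 2 (Localization by size).** A connected circulation on $n$ vertices is $\Lambda$-localized with $\Lambda_e=8\ln n$.

**Lemma 3 (Localization by depth).** Suppose the vertices lie in a rooted tree, with the root at depth zero, and every edge joins an ancestor and a descendant. Then every connected circulation is $\Lambda$-localized, with $\Lambda_e$ equal to twice the depth of the deeper end of $e$.

## 4. Rewritable keys and their tightness

Currents also supply the hard libraries. In a finite connected simple graph with unit resistances, let $J_{uv}\in\mathbb R^E$ be the unit electrical current from $u$ to $v$.

**Lemma 4 (Current libraries).** For every sufficiently small $\eta>0$ there are laws $q_v$ on $2|E|$ symbols with
$$\|q_u-q_v\|=\eta\|J_{uv}\|_1$$
and the following property. For any assignment of keys to the vertices, there are adjacent $u,v$ and a law $\theta$ with $\|\theta-q_u\|=\eta/2$ and $s_v(\theta)\ge s_u(\theta)$. All these laws are within a factor two of uniform.

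**Theorem 1 (The optimal factor is logarithmic).** Any $K$ distinct points in a finite-dimensional normed space admit affine scores with margin constant $8\ln K$. In total variation,
$$\lfloor\log_2K\rfloor\le\alpha_{\rm rw}(K)\le1+8\ln K.$$
For rational prototypes, rational keys with margin constant $\lceil8\ln K\rceil$ can be found in polynomial time.

**Remark 1 (Geometric reading).** The argmax cells of affine functions form a power diagram [8]. So in any norm, the Voronoi diagram of $K$ sites has an $O(\log K)$-approximation with exactly one convex polyhedral cell per site.

## 5. The append-only separation

An append-only rule assigns a key to every possible history. Two histories compete only when one extends the other. The relevant graph is infinite, but its depth is the number of appends, so Lemma 3 applies.

**Theorem 2 (The optimal append-only factor is linear).** In every dimension there is one append-only rule whose first $K$ keys have margin constant $2(K-1)$, for all $K\ge2$ simultaneously. Moreover,
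$$\frac{2K-5}{3}\le\alpha_{\rm app}(K)\le2K-1.$$
The lower bound holds even if the rule knows $K$ in advance.

**Corollary 1 (Recognition with estimated prototypes).** Suppose the true regimes are $\Delta$-separated and each prototype is within $\varepsilon_{\rm lib}$ of its regime. Put $\Lambda=8\ln K$ for rewritable keys and $\Lambda=2(K-1)$ for append-only keys.

1. If $(\Lambda+2)\varepsilon_{\rm lib}<\Delta$, the keys above identify the active regime with probability at least $1-\delta$ whenever
$$n>\frac{\Lambda^2\ln(K/\delta)}{2\big(\Delta-(\Lambda+2)\varepsilon_{\rm lib}\big)^2}.$$
2. Let $K\ge3$. Every rewritable rule fails on some instance with at most $K$ regimes and $\varepsilon_{\rm lib}=\Delta/\lfloor\log_2K\rfloor$. Every append-only rule fails on some instance with $\varepsilon_{\rm lib}=3\Delta/(2K-5)$. Here failure means that the correct key is the unique winner with probability at most $\frac12+o(1)$ as $n\to\infty$.

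The worst-case tolerable ratio $\varepsilon_{\rm lib}/\Delta$ is thus $\Theta(1/\log K)$ with edits and $\Theta(1/K)$ without them.

## 6. Related work and differentiation

**Hypothesis selection.** Minimum-distance selection attains factor $3$ [2, 3]. This is optimal among selectors that return a library entry from a dimension-free number of samples [4], and it is now attainable in near-linear time [5]. These procedures are not an argmax of fixed linear scores. Devroye and Lugosi [3] already show that maximum likelihood can fail in total variation. Our lower bounds cover every linear score, including scores designed for the particular library.

The closest positive results limit the number of nonadaptive linear measurements. Kamath et al. [6] obtain factor $13$ from $\tilde O(K^{3/2})$ measurements and a minimum-distance decoder. The likelihood-based method of Gopi et al. [7] has approximation error $O(\sqrt{\mathrm{OPT}\log K})$, where $\mathrm{OPT}$ is the distance to the nearest candidate (see the discussion in [6]). Theorem 1 gives $O(\mathrm{OPT}\log K)$ from $K$ measurements, which is the square of that bound. Both papers also provide local privacy, which we do not address.

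**Geometry.** Approximate Voronoi diagrams [9] reach factor $1+\varepsilon$ using many cells per site, with size bounds exponential in the dimension. We fix the number of cells at $K$ and leave the dimension and the norm arbitrary.

**Electrical flows.** For undirected graphs, Schild, Rao and Srivastava [10] proved localization with constant $O(\log^2n)$. Gurel-Gurevich, Nachmias and Sachdeva [11] obtained the optimal $O(\log n)$. Lemma 2 is the Eulerian version of the latter theorem, and we claim no novelty for its heat-kernel and entropy method. Directed circulations are needed because the two comparisons between a pair of keys are separate constraints.

Lemma 3 uses vertex elimination, as does [10]. Diamond graphs, which appear in Theorem 2, are a classical source of online lower bounds [12]. Our contribution is the two-way connection between currents and keys, and the optimal factors that follow from it.

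## 7. Threats and scope

The separation of our current libraries shrinks as $K$ grows, whereas [1] keeps $\Delta$ bounded below. That condition does not restore a constant tolerance.

**Theorem 3 (Tolerance vanishes at constant separation).** For every $m\ge10$ there is a library of $K=2^{m^2}$ laws, at pairwise distance at least $1/10$, on which all keys are defeated at radius
$$\frac1{2m}=\frac1{2\sqrt{\log_2K}}.$$

**Remark 2 (What remains open).** At this fixed separation, Theorems 1 and 3 place the worst-case rewritable tolerance between orders $1/\log K$ and $1/\sqrt{\log K}$. We do not close that gap, or the corresponding one for append-only keys. The rule of Theorem 2 is obtained by compactness, and we have no efficient implementation. For a randomized rule, the hard library may depend on the rule's coins.

## Appendix A. Proofs

### Proof of Lemma 1

Let $\sigma_e(s)$ be the left side of (4) minus the right side. It is continuous and concave in the scores. Write $d_e=\|\nabla q(e)\|$ and $W_e=\|\nabla w(e)\|_*$.

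*Step 1: averaged constraints.* We claim that $\sup_s\sum_e\lambda_e\sigma_e(s)\ge0$ for every finitely supported $\lambda\ge0$.

The constant term of $s_v$ enters this sum with coefficient outflow minus inflow at $v$. The supremum is therefore infinite unless $\lambda$ is a circulation. Components can be treated separately, so assume that $\lambda$ is a connected circulation.

Choose functionals $\phi_f$ with $\|\phi_f\|_*=d_f/\Lambda_f$ and $\langle\phi_f,\nabla q(f)\rangle=d_f^2/\Lambda_f$. Solve $Lw=\sum_f\lambda_f\beta_f\phi_f$ coordinatewise, and take $s_v=w_v$. The weighted sum of the gaps is
$$\sum_i\langle(Lw)_i,q_i\rangle=\sum_f\lambda_fd_f^2/\Lambda_f=:A.$$
Also $W_e\le\sum_f\lambda_f|T(e,f)|\,d_f/\Lambda_f$. Put $B=\sum_e\lambda_eW_e^2/\Lambda_e$. Applying (3) with $a=W/\Lambda$ and $b=d/\Lambda$ gives $B\le\sqrt{AB}$, so $B\le A$. Hence $\sum_e\lambda_e\sigma_e=A-(A+B)/2\ge0$.

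*Step 2: all constraints.* By Step 1 and the minimax theorem, for every finite edge set and every $\xi\in(0,1]$, some scores have $\sigma_e\ge-\xi$ on that set.

Suppose both orientations of $e=(i,j)$ have $\sigma\ge-1$. Adding the two inequalities gives $d_eW_e\ge W_e^2/(2\Lambda_e)-2$, which bounds $W_e$. The inequalities $(s_i-s_j)(q_i)\ge-1$ and $(s_i-s_j)(q_j)\le1$ then bound the constant term of $s_i-s_j$.

Fix a rooted spanning tree of $G$, and normalize the root score to zero. The constraints along the tree path to $v$ confine $s_v$ to a compact set $C_v$. Any finite edge set can be enlarged to contain these paths, in both orientations, for all its vertices. So the closed sets $\{\sigma_e\ge-\xi\}$ have the finite intersection property in $\prod_vC_v$. By Tychonoff's theorem they have a common point, which satisfies (4). ∎

### Proof of Lemma 2

By continuity and scaling, assume $a,b>0$ and $\sum\lambda_ea_e^2=\sum\lambda_eb_e^2=1$. Define a positive probability vector
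$$\mu=\frac16\sum_{e=(i,j)}\lambda_e\big[a_e^2(2\cdot\mathbf 1_i+\mathbf 1_j)+b_e^2(\mathbf 1_i+2\cdot\mathbf 1_j)\big].$$
Put $M=\operatorname{diag}(\mu)$ and $H_t=e^{-tM^{-1}L}M^{-1}$.

*Step 1: the heat kernel.* A connected circulation is strongly connected, so $-M^{-1}L$ generates an irreducible Markov chain with stationary law $\mu$. Thus $H_t$ is positive for $t>0$ and converges exponentially to the all-ones matrix. The functions $g_{z,t}=H_t(\cdot,z)$ and $g^*_{z,t}=H_t(z,\cdot)$ have $\mu$-mean one. They satisfy $M\dot g=-Lg$ and $M\dot g^*=-L^\top g^*$.

Since $L\int_0^\infty H_t\beta_f\,dt=\beta_f$ and $H_{2t}=H_tMH_t$,
$$T(e,f)=2\int_0^\infty\sum_z\mu_z\,\nabla g_{z,t}(e)\,\nabla g^*_{z,t}(f)\,dt.\tag{5}$$

*Step 2: entropy.* Let $\psi(x,y)=x\ln(x/y)-x+y$. Suppressing the indices $z,t$, differentiation and balance give
$$I_z(t):=-\frac d{dt}\sum_i\mu_ig_i\ln g_i=\sum_{(i,j)}\lambda_{ij}\psi(g_j,g_i),$$
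$$I_z^*(t):=-\frac d{dt}\sum_i\mu_ig_i^*\ln g_i^*=\sum_{(i,j)}\lambda_{ij}\psi(g_i^*,g_j^*).$$
Both entropies decrease from $\ln(1/\mu_z)$ to zero. So $I_z$ and $I_z^*$ each integrate to $\ln(1/\mu_z)$.

We use the standard inequality $\psi(x,y)\ge3(x-y)^2/(2x+4y)$ from the proof of Pinsker's inequality. With Cauchy–Schwarz and the definition of $\mu$, it gives
$$\Big(\sum_e\lambda_ea_e|\nabla g(e)|\Big)^2\le2I_z\sum_{e=(i,j)}\lambda_ea_e^2\,\frac{2g_i+g_j}{3}\le4I_z\sum_i\mu_ig_i=4I_z.$$
In the same way, $\big(\sum_f\lambda_fb_f|\nabla g^*(f)|\big)^2\le4I_z^*$. By (5), the left side of (3) is at most
$$8\sum_z\mu_z\int_0^\infty\sqrt{I_zI_z^*}\,dt\le8\sum_z\mu_z\ln\frac1{\mu_z}\le8\ln n.\qquad∎$$

### Proof of Lemma 3

Work on the vertices of the circulation, and let $r$ have least depth among them. No edge leaves the set formed by $r$ and its descendants. By connectedness, this set contains every vertex.

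For $v\ne r$, let $U_v$ consist of $v$ and its descendants. Let $h_v$ be supported on $U_v$, with $h_v(v)=1$ and $Lh_v=0$ on $U_v\setminus\{v\}$. Define $h_v^*$ in the same way using $L^\top$. These functions exist because, by (2), every proper principal submatrix of $L$ is nonsingular. By triangularity, the $h_v$ form a basis of the functions that vanish at $r$.

For $u\ne v$ we have $(h_u^*)^\top Lh_v=0$:

- If $u$ is a descendant of $v$, then $Lh_v$ vanishes on $U_u$.
- If $v$ is a descendant of $u$, then $L^\top h_u^*$ vanishes on $U_v$.
- Otherwise $U_u$ and $U_v$ are disjoint and no edge joins them.

Put $c_v=(h_v^*)^\top Lh_v$. Then $c_v=(Lh_v)(v)=h_v^\top Lh_v$, and similarly for $h_v^*$. By (2),
$$\sum_e\lambda_e\nabla h_v(e)^2=\sum_e\lambda_e\nabla h_v^*(e)^2=2c_v>0.$$
Expanding the solution of $Lg=\beta_f$, $g(r)=0$, in this basis gives
$$T(e,f)=\sum_{v\ne r}\frac{\nabla h_v(e)\,\nabla h_v^*(f)}{c_v}.$$

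Both gradients are supported on the set $E_v$ of edges whose deeper end lies in $U_v$. By Cauchy–Schwarz, the left side of (3) is at most
$$2\sum_{v\ne r}\Big(\sum_{e\in E_v}\lambda_ea_e^2\Big)^{1/2}\Big(\sum_{e\in E_v}\lambda_eb_e^2\Big)^{1/2}.$$
Each edge $e$ lies in at most $\Lambda_e/2$ of the sets $E_v$. A second application of Cauchy–Schwarz gives (3). ∎

### Proof of Lemma 4

We first record an obstruction. Suppose the edges of a finite, nonempty, loopless directed multigraph carry laws $\theta_e$ with
$$\sum_{e\text{ out of }v}\theta_e=\sum_{e\text{ into }v}\theta_e\quad\text{for every }v.\tag{6}$$
Then any keys satisfy $\sum_{e=(u,v)}\langle w_u-w_v,\theta_e\rangle=0$. Hence some edge $e=(u,v)$ has $s_v(\theta_e)\ge s_u(\theta_e)$.

Now let $L$ be the graph Laplacian, so that $J_{uv}=\nabla g$ where $Lg=\mathbf 1_u-\mathbf 1_v$. Fix a vertex $o$ and put $x_u=J_{uo}$. Then $x_u-x_v=J_{uv}$.

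For adjacent $u,v$, let $\delta_{uv}=-\delta_{vu}$ be the unit flow along their edge. Since $\sum_{v\sim u}(\mathbf 1_u-\mathbf 1_v)=L\mathbf 1_u$,
$$\sum_{v\sim u}J_{uv}=\nabla\mathbf 1_u=\sum_{v\sim u}\delta_{uv}.$$
So the points $y_{uv}=x_u-\delta_{uv}/2$ satisfy $\sum_{v\sim u}(y_{uv}-y_{vu})=0$.

Define the affine map
$$\iota(x)=\Big(\frac1{2|E|}+\eta x_e,\ \frac1{2|E|}-\eta x_e\Big)_{e\in E}.$$
For small $\eta$ it sends all these points to laws within a factor two of uniform, and $\|\iota(x)-\iota(x')\|=\eta\|x-x'\|_1$. Take $q_u=\iota(x_u)$ and $\theta_{(u,v)}=\iota(y_{uv})$. Then (6) holds and $\|\theta_{(u,v)}-q_u\|=\eta/2$. ∎

### Proof of Theorem 1

*Upper bound.* Apply Lemmas 1 and 2 to the complete directed graph on the $K$ points. For distinct points, (4) gives a positive gap, and it implies (1) by the inequality of arithmetic and geometric means.

Scaling the keys makes every gap at least one. In total variation, this condition and (1) form a feasible system of $O(K^2D^2)$ linear inequalities, which linear programming solves.

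*Lower bound.* Let $m=\lfloor\log_2K\rfloor$, and apply Lemma 4 to the cube $\{0,1\}^m$. Suppose $u\ne v$ differ on the coordinate set $S$, and let $Lg=\mathbf 1_u-\mathbf 1_v$.

The character $\chi_A(x)=(-1)^{\sum_{k\in A}x_k}$ satisfies $L\chi_A=2|A|\chi_A$. For $k\in A$, pairing the vertices along direction $k$ gives
$$\sum_{e\text{ in direction }k}|J_{uv}(e)|\ge|\langle g,\chi_A\rangle|=\frac{|\chi_A(u)-\chi_A(v)|}{2|A|}.$$
For $k\in S$, take $A=\{k\}$ and obtain $1$. For $k\notin S$, take $A=\{k,l\}$ with $l\in S$ and obtain $1/2$. Summing over $k$ gives $\|J_{uv}\|_1\ge(m+1)/2$.

At the law $\theta$ supplied by Lemma 4, some maximizer differs from the entry at distance $\eta/2$. That maximizer is at distance at least $\eta m/2$ from $\theta$. The factor is therefore at least $m$. ∎

### Proof of Theorem 2

*Upper bound.* For each first prototype, form the tree of histories $(q_1,\dots,q_k)$ with distinct entries. Attach the point $q_k$ to this history, which has depth $k-1$. Join it in both directions to all its nonempty proper prefixes.

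Lemmas 1 and 3 assign a score to each history, and this assignment is an append-only rule. Any two of the first $K$ entries of a history satisfy (4) with $\Lambda_e\le2(K-1)$.

*Lower bound, Step 1: the histories.* Let $m=K-2\ge1$, since the case $K=2$ is trivial. Let $G_0$ be one edge, oriented from terminal $o$ to terminal $o'$. The diamond graph $G_m$ has two parallel branches between its terminals, each made of two copies of $G_{m-1}$ in series. The two junctions are its *midpoints*. The height $H$, meaning distance from $o$, rises by one along each oriented edge.

Consider a descent $G_m=C_0\supset C_1\supset\dots\supset C_m$, where $C_{l+1}$ is one of the four copies forming $C_l$. Let $z_{l+1}$ be the midpoint of $C_l$ that is a terminal of $C_{l+1}$. Call $(o,o',z_1,\dots,z_m)$ a *chain*.

A vertex has the same predecessors in every chain containing it. Both terminals of each $C_l$ belong to the chain, so the two ends of any edge share a chain.

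*Step 2: chains are separated.* We claim that distinct vertices $u,v$ of a chain satisfy
$$\|J_{uv}\|_1\ge(m+1)/3.\tag{7}$$
For $\{u,v\}=\{o,o'\}$ the norm is at least $2^m$. Otherwise let $v=z_n$ be the later vertex. Let $k\le n-1$ be the largest index for which $u$ is a terminal of $C_k$.

Either $v$ is a midpoint of $C_k$, or it lies in $C_{k+1}$, which is in the half of $C_k$ away from $u$. Hence $d:=|H(u)-H(v)|\ge2^{m-k-1}$. An oriented path $P\subset C_k$ of length $d$ joins the two vertices.

Let $J$ be the unit current from the lower vertex to the higher one, and put $A(C)=\sum_{e\in C}J(e)$. We use two orthogonality facts. The flow $J-\mathbf 1_P$ is divergence-free, so it is orthogonal to gradients. The current $J$ is a gradient, so it is orthogonal to divergence-free flows.

The all-ones edge function is a gradient, which gives $A(C_0)=d$. For $l<k$, let $C'$ be the copy in series with $C_{l+1}$, and let $B_l$ be the other branch of $C_l$.

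- The function $\mathbf 1_{C_{l+1}}-\mathbf 1_{C'}$ is, up to sign, the gradient of a tent function on that branch. So $A(C_{l+1})-A(C')=d$.
- The function $\mathbf 1_{C_{l+1}\cup C'}-\mathbf 1_{B_l}$ is divergence-free. So $A(C_{l+1})+A(C')=A(B_l)=A(C_l)/2$.

Thus $A(C_{l+1})=A(C_l)/4+d/2$. By induction, $A(C_l)\ge2d/3$ for $l\le k$, and $A(B_l)\ge d/3$ for $l<k$. The subgraphs $B_0,\dots,B_{k-1},C_k$ are edge-disjoint, so
$$\|J\|_1\ge\frac{(k+2)d}{3}\ge\frac{(k+2)2^{m-k-1}}{3}\ge\frac{m+1}{3}.$$

*Step 3: defeating the rule.* Take the laws of Lemma 4 for $G_m$, and feed each chain to the append-only rule. By Step 1, a vertex receives the same key in every chain containing it. Lemma 4 gives adjacent $u,v$ and a law $\theta$ at distance $\eta/2$ from $q_u$, with $s_v(\theta)\ge s_u(\theta)$.

Choose a chain containing both $u$ and $v$. In this library of $K$ entries, some maximizer differs from $u$. By (7), it is at distance at least $\eta(m+1)/3-\eta/2$ from $\theta$. The factor is at least $(2m-1)/3=(2K-5)/3$. ∎

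### Proof of Corollary 1

Let $\theta$ be the active regime and $q_i$ its prototype. Put $\xi=\sqrt{\ln(K/\delta)/(2n)}$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,
$$\langle w_i-w_j,\hat\theta_n-\theta\rangle\ge-\xi\|w_i-w_j\|_*\quad\text{for all }j.$$
On this event, (1) shows that any winner $j\ne i$ has $\|q_i-q_j\|\le\Lambda(\varepsilon_{\rm lib}+\xi)$. But $\|q_i-q_j\|\ge\Delta-2\varepsilon_{\rm lib}$, which contradicts the choice of $n$.

For part 2, take a defeated library from the proof of Theorem 1 or 2. Let $\theta$ be the true regime of entry $u$, and let the other prototypes be exact. Then $\varepsilon_{\rm lib}=\eta/2$, and the true regimes are separated by $\eta m/2$ or $\eta(2m-1)/6$, respectively.

The difference $s_u(\hat\theta_n)-s_v(\hat\theta_n)$ is an average of bounded i.i.d. variables with nonpositive mean. If they are constant, it is never positive. Otherwise the central limit theorem bounds the probability that it is positive by $\frac12+o(1)$. ∎

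### Proof of Theorem 3

*Step 1: the library.* Index the entries by $m\times m$ matrices $\gamma$ over $\mathbb F_2$, with rows $\gamma_1,\dots,\gamma_m$. A symbol is a triple $(r,\omega,y)$ with $r\in[m]$, $\omega\in\mathbb F_2^m\setminus\{0\}$ and $y\in\mathbb F_2^{[m]\setminus\{r\}}$. Under every law below, $(r,\omega)$ is uniform. We describe the conditional law of $y$.

Given $(r,\omega)$, define
$$c_i(\gamma)=\gamma_{r,i}+\langle\omega,\gamma_i\rangle\qquad(i\ne r).$$
Start from $c(\gamma)$, and draw independent uniform indices from $[m]$ until $r$ appears. For each earlier index, resample that coordinate uniformly. Let $\nu_\gamma$ be the resulting law. It is a fixed law translated by $c(\gamma)$. If $R_k$ denotes resampling of coordinate $k$, these operators commute, and
$$\nu_\gamma=\frac1m\delta_{c(\gamma)}+\frac1m\sum_{k\ne r}R_k\nu_\gamma,\tag{8}$$
where $\delta_c$ is a point mass. Let $q_\gamma$ have conditional law $\frac12\nu_\gamma+\frac12U$, with $U$ uniform.

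*Step 2: separation.* Index $r$ appears before index $i$ with probability $1/2$. So under $q_\gamma$, conditionally on $(r,\omega)$, we have $y_i=c_i(\gamma)$ with probability $5/8$.

Suppose $\gamma_i\ne\gamma_i'$. For each $r\ne i$, at least $2^{m-1}-1$ values of $\omega$ give $c_i(\gamma)\ne c_i(\gamma')$. Therefore
$$\|q_\gamma-q_{\gamma'}\|\ge\frac14\cdot\frac{m-1}{m}\cdot\frac{2^{m-1}-1}{2^m-1}\ge\frac1{10}.$$

*Step 3: balance.* For each $k\in[m]$, put an edge of type $k$ from $\gamma$ to every $\gamma'$ that agrees with $\gamma$ outside row $k$, allowing loops for now. Give this edge the law $\theta_e$ with conditionals
$$\tfrac12\nu_\gamma+\tfrac12U\quad(r\ne k),\qquad\tfrac12\nu_\gamma+\tfrac12\delta_{c(\gamma')}\quad(r=k).$$
Then $\|\theta_e-q_\gamma\|\le1/(2m)$.

Fix $(r,\omega)$. Resampling row $r$ makes $c$ uniform, so the labels leaving $\gamma$ average to $q_\gamma$. Resampling a row $k\ne r$ resamples exactly the coordinate $c_k$, because $\omega\ne0$. The labels entering $\gamma'$ therefore average to
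$$\frac1m\Big(\tfrac12U+\tfrac12\delta_{c(\gamma')}\Big)+\frac1m\sum_{k\ne r}\Big(\tfrac12R_k\nu_{\gamma'}+\tfrac12U\Big),$$
which is the conditional law of $q_{\gamma'}$ by (8).

All in-degrees and out-degrees are equal, so (6) holds. It still holds after the loops are deleted. The obstruction in the proof of Lemma 4 now defeats every choice of keys at radius $1/(2m)$. ∎

**Proof-status summary.** Lemmas 1–4, Theorems 1–3 and Corollary 1 are proved above from textbook tools. No result of [1], [10] or [11] is assumed. The questions in Remark 2 are left open.
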